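\documentclass[conference]{IEEEtran}
\usepackage{cite,times,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\def\reals{\mathbb{R}}
\def\ind{\mathbb{I}}
\def\E{\mathbb{E}}
\def\rank{{\rm rank}}

\begin{document}

\title{A Short Proof of the Error Bound for Rank-Constrained 1-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a bounded low-rank matrix from noisy 1-bit measurements, taken on the edges of a bipartite graph with a spectral gap. Bhaskar and Javanmard bounded the error of the rank-constrained maximum likelihood estimate in this model. We give a short, self-contained proof of their theorem, with the same constants. The entrywise square of the error matrix again has low rank, so one elementary trace inequality controls both the effect of sampling and the effect of noise. The proof uses no max-norm, no random matrix theorem and no case analysis. It also improves the dependence of the bound on the rank and on the fraction of revealed entries.
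\end{abstract}

\section{INTRODUCTION}
In applications such as collaborative filtering, a low-rank matrix has to be inferred from yes-or-no responses about some of its entries. The 1-bit matrix completion model of \cite{Davenport} describes such data by a matrix $M^*\in\reals^{m\times n}$, a set of positions $\Omega\subseteq[m]\times[n]$, and a twice differentiable link $f:\reals\to[0,1]$. The responses are independent random variables
\begin{equation}\label{eq:model}
Y_{ij}=\begin{cases}
+1 & \text{with probability } f(M^*_{ij}),\\
-1 & \text{with probability } 1-f(M^*_{ij}),
\end{cases}
\end{equation}
one for each $(i,j)\in\Omega$.

The first guarantees for this model concerned maximum likelihood (ML) estimation under a trace-norm \cite{Davenport} or max-norm \cite{Cai} constraint. Bhaskar and Javanmard \cite{BJ} constrained the rank itself, and obtained a faster rate in the dimensions when a fixed fraction of the entries is revealed. Their result was extended to multilevel quantization in \cite{Bhaskar}. Most of the work in \cite{BJ} goes into passing from the error on $\Omega$ to the error on the whole matrix.

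In this paper we reprove the main theorem of \cite{BJ}, and make that passage by counting a rank. The sum of squared errors on $\Omega$ is a linear function of the entrywise square of the error matrix. If the error has rank at most $2r$, this square has rank at most $4r^2$. The inequality that is already needed for the noise term therefore handles the sampling term as well. Sec.~\ref{sec:comp} compares the argument with earlier ones and gives the sources of its ingredients.

{\bf Notation}: We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry of a matrix $A$. The entrywise product is $A\circ B$, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The all-ones vector in $\reals^n$ is $\mathbf{1}_n$, and $J=\mathbf{1}_m\mathbf{1}_n^\top$. Finally, $[n]=\{1,\dots,n\}$, dots denote derivatives, and $\ind_\mu$ is the indicator of the event $\mu$.

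\section{MODEL ASSUMPTIONS}
Our setting is that of \cite{BJ}. Let $m\ge n$, fix $\alpha>0$ and an integer $r\ge1$, and put
\[
\mathcal{C}=\{M\in\reals^{m\times n}:\ \|M\|_\infty\le\alpha,\ \rank(M)\le r\}.
\]
It is understood that $0<f<1$ on $[-\alpha,\alpha]$, so that the expressions below are defined. The ML estimate $\widehat M$ is any global minimizer over $\mathcal{C}$ of
\begin{align}
F_{\Omega,Y}(M)=-\sum_{(i,j)\in\Omega}\Big\{&\ind_{(Y_{ij}=1)}\log f(M_{ij})\nonumber\\
&+\ind_{(Y_{ij}=-1)}\log(1-f(M_{ij}))\Big\}.\label{eq:F}
\end{align}

The set $\Omega$ is deterministic, and $G\in\{0,1\}^{m\times n}$ is its indicator matrix. Every row of $G$ contains $d\ge1$ ones, so the revealed fraction is $p=|\Omega|/(mn)=d/n$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $G$. The following conditions originate in \cite{Universal}.
\begin{itemize}
\item[{\bf (A1)}] The vectors $\mathbf{1}_m/\sqrt m$ and $\mathbf{1}_n/\sqrt n$ form a top singular pair of $G$.
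\item[{\bf (A2)}] $\sigma_2\le C\sqrt d$ for a constant $C>0$.
\end{itemize}
Since $G\mathbf{1}_n=d\mathbf{1}_m$, (A1) says that $pJ$ is the leading term of a singular value decomposition (SVD) of $G$. Hence
\begin{equation}\label{eq:gap}
\sigma_1=p\sqrt{mn}\ge d,\qquad \|pJ-G\|_2=\sigma_2 .
\end{equation}

\section{PERFORMANCE UPPERBOUND}
The link enters the bound through two constants $\gamma_\alpha$ and $L_\alpha$, chosen so that for all $|x|\le\alpha$,
\begin{align}
\gamma_\alpha&\le\min\bigg(\frac{\dot f^2(x)}{f^2(x)}-\frac{\ddot f(x)}{f(x)},\nonumber\\
&\hspace{0.6in}\frac{\dot f^2(x)}{(1-f(x))^2}+\frac{\ddot f(x)}{1-f(x)}\bigg),\label{eq:gamma}\\
L_\alpha&\ge\frac{|\dot f(x)|}{f(x)(1-f(x))}.\label{eq:L}
\end{align}
The two expressions in \eqref{eq:gamma} are the second derivatives of $-\log f$ and $-\log(1-f)$. If $\gamma_\alpha>0$, then $f$ is not constant on $[-\alpha,\alpha]$, so $L_\alpha>0$ too.

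\begin{thm}\label{thm:main}
Let $M^*\in\mathcal{C}$, let $Y$ follow \eqref{eq:model}, and assume (A1), (A2) and $\gamma_\alpha>0$. With probability at least $1-e^{-m/2}$, every ML estimate $\widehat M$ satisfies
\begin{align}
\frac{\|\widehat M-M^*\|_F}{\sqrt{mn}}
&\le\frac{4\alpha r\sigma_2}{\sigma_1}+\frac{8L_\alpha\sqrt{2rm}}{\gamma_\alpha\sigma_1}\label{eq:b0}\\
&\le\max\bigg(\frac{C_{1\alpha}r\sigma_2}{\sigma_1},\frac{C_{2\alpha}m\sqrt{r^3n}}{\sigma_1^2}\bigg)\label{eq:b1}\\
&\le\max\bigg(\frac{C_{1\alpha}Cr\sqrt m}{\sqrt{|\Omega|}},\frac{C_{2\alpha}m^3\sqrt{r^3n}}{|\Omega|^2}\bigg),\label{eq:b2}
\end{align}
where $C_{1\alpha}=4\sqrt2\,\alpha$ and $C_{2\alpha}=32.16\sqrt2\,L_\alpha/\gamma_\alpha$.
\end{thm}

The bounds \eqref{eq:b1} and \eqref{eq:b2} are those of \cite[Theorem 3.1]{BJ}, and the failure probability $C_1e^{-C_2m}$ stated there is obtained with $C_1=1$ and $C_2=1/2$. No separate log-concavity assumption on $f$ is needed. The sharper bound \eqref{eq:b0} is what the proof in Sec.~\ref{sec:proof} gives directly. Inserting $\sigma_1=p\sqrt{mn}$ and $\sigma_2\le C\sqrt{pn}$ expresses it in terms of $p$.

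\begin{coro}\label{cor:main}
In the setting of Theorem \ref{thm:main}, with probability at least $1-e^{-m/2}$, every ML estimate satisfies
\[
\frac{\|\widehat M-M^*\|_F}{\sqrt{mn}}\le\frac{4C\alpha r}{\sqrt{pm}}+\frac{8L_\alpha}{\gamma_\alpha\,p}\sqrt{\frac{2r}{n}} .
\]
\end{coro}

\subsection{Comparison with previous work}\label{sec:comp}
Write $\Delta=\widehat M-M^*$. As in \cite{BJ}, we start from a Taylor expansion of the likelihood, and bound its linear term through the operator norm of the gradient. The quadratic term involves only $G\circ\Delta$, and \cite{BJ} recovers $\Delta$ from it in four steps:
\begin{enumerate}
\item A factorization argument bounds $\|p^{-1}G\circ\Delta-\Delta\|_2$ in terms of the max-norm $\|\Delta\|_{\max}$ (Lemma 6.4 there).
\item The inequality $\|A\|_{\max}\le\sqrt{\rank(A)}\,\|A\|_\infty$ is quoted. It is usually derived from John's ellipsoid theorem.
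\item Two conversions between operator and Frobenius norms give a lower bound on $\|G\circ\Delta\|_F$, with an additive loss (Lemma 6.5 there).
\item To square this lower bound, two cases are distinguished according to the size of $\|\Delta\|_F$.
\end{enumerate}
Steps 1 and 2 can be shortened with operator norm inequalities for entrywise products, such as those used in \cite{Foucart} and \cite[Lemma 32]{OneStep}. Steps 3 and 4 remain after such a change. We never estimate the operator norm of the sampled error, and all four steps are replaced by the two elementary facts in \eqref{eq:square}.

Pairing the sampling graph with $\Delta\circ\Delta$ is an idea of Heiman, Schechtman and Shraibman \cite{Heiman}, developed further in \cite{Brito,Harris}. These papers control the pairing by a priori bounds on factorization or atomic norms. Their mean-square error bounds are linear in $\sigma_2/\sigma_1$, while Theorem \ref{thm:main} requires a quadratic dependence. Closest to our step is the proof of \cite[Lemma 4.4]{ChenLi}, where Chen and Li bound the same pairing through the nuclear norm of an entrywise product, and then through the row norms of its factors. We use the classical rank bound for entrywise products at this point. It leaves a factor $\|\Delta\|_F$ that can be cancelled. We have not found this use of it in the literature.

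For the gradient, \cite{BJ} quotes a sharp random matrix theorem from \cite{Chatterjee}. A cruder bound is enough here, and Lemma \ref{lem:noise} proves it in full. Bounds of this kind are standard. The proof combines Hoeffding's lemma \cite{Hoeffding} with the averaging over balls in \cite[Sec.~2.1]{Zhivotovskiy}, which comes from the PAC-Bayesian method of Catoni and coauthors.

As for rates, take $m=n$ and fix $\alpha$, $f$ and $C$. The mean-square error bound in \cite{BJ} is $\mathcal{O}(r^3/(p^4n))$, whereas Corollary \ref{cor:main} gives
\[
\frac1{n^2}\|\widehat M-M^*\|_F^2=\mathcal{O}\Big(\frac{r^2}{pn}+\frac{r}{p^2n}\Big).
\]
At fixed rank, the condition for consistency thus relaxes from $p\gg n^{-1/4}$ to $p\gg n^{-1/2}$. We do not claim that this is optimal. Better dependence on $p$ is known under random sampling \cite{NiGu}, and for a spectral estimate from real-valued observations \cite{Foucart}.

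\section{PROOF OF THEOREM \ref{thm:main}}\label{sec:proof}
The proof consists of a Taylor expansion, a bound on the gradient, and two applications of the inequality
\begin{equation}\label{eq:trace}
\langle A,B\rangle\le\sqrt{\rank(B)}\,\|A\|_2\,\|B\|_F .
\end{equation}
To check \eqref{eq:trace}, take an SVD $B=\sum_k s_ku_kv_k^\top$ with $\rank(B)$ terms. Then $\langle A,B\rangle=\sum_ks_ku_k^\top Av_k\le\|A\|_2\sum_ks_k$, and Cauchy--Schwarz applies.

Let $\Delta=\widehat M-M^*$ and $Z=-\nabla F_{\Omega,Y}(M^*)$. By \eqref{eq:gamma}, $F_{\Omega,Y}$ is a sum over $\Omega$ of functions of one entry, each with second derivative at least $\gamma_\alpha$ on $[-\alpha,\alpha]$. The optimality of $\widehat M$ and Taylor's theorem give
\begin{align}
0&\ge F_{\Omega,Y}(\widehat M)-F_{\Omega,Y}(M^*)\nonumber\\
&\ge-\langle Z,\Delta\rangle+\frac{\gamma_\alpha}{2}\langle G,\Delta\circ\Delta\rangle .\label{eq:taylor}
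\end{align}
The matrix $Z$ vanishes outside $\Omega$. On $\Omega$, with $q_{ij}=f(M^*_{ij})$, differentiating \eqref{eq:F} gives
\[
Z_{ij}=\frac{\dot f(M^*_{ij})}{q_{ij}(1-q_{ij})}\big(\ind_{(Y_{ij}=1)}-q_{ij}\big).
\]
So the entries of $Z$ are independent centered Bernoulli variables, multiplied by constants of absolute value at most $L_\alpha$.

\begin{lemma}\label{lem:noise}
With probability at least $1-e^{-m/2}$, we have $\|Z\|_2\le4L_\alpha\sqrt m$.
\end{lemma}
\begin{IEEEproof}
If $\xi$ is Bernoulli with mean $q$, then $\log\E e^{t(\xi-q)}\le t^2/8$ for all real $t$. Indeed, the left side and its derivative vanish at $t=0$, and its second derivative is $s(1-s)\le1/4$, where $s=qe^t/(1-q+qe^t)$.

Put $W=\sqrt m\,Z/L_\alpha$, and let $\mathcal{B}$ be the product of the Euclidean unit balls of $\reals^m$ and $\reals^n$. By independence, for each $(x,y)\in\mathcal{B}$,
\[
\E e^{4x^\top Wy}\le\exp\Big(2m\sum_{i,j}x_i^2y_j^2\Big)\le e^{2m}.
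\]
Hence the average $I$ of $e^{4x^\top Wy}$ over $\mathcal{B}$ has $\E I\le e^{2m}$.

Given $W$, choose unit vectors $u,v$ with $u^\top Wv=\|W\|_2$. The product of the balls of radius $1/2$ about $u/2$ and $v/2$ lies in $\mathcal{B}$, and takes up a fraction $2^{-m-n}\ge4^{-m}$ of its volume. By bilinearity, the average of $4x^\top Wy$ over this smaller set is $\|W\|_2$. Jensen's inequality therefore gives $I\ge4^{-m}e^{\|W\|_2}$. By Markov's inequality and $\log4<3/2$,
\[
P(\|W\|_2>4m)\le4^me^{-4m}\,\E I\le4^me^{-2m}\le e^{-m/2},
\]
which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Since $\widehat M,M^*\in\mathcal{C}$, we have $\|\Delta\|_\infty\le2\alpha$ and can write $\Delta=\sum_{k=1}^{2r}u_kv_k^\top$. Then $\Delta\circ\Delta=\sum_{k,\ell}(u_k\circ u_\ell)(v_k\circ v_\ell)^\top$. Thus
\begin{equation}\label{eq:square}
\rank(\Delta\circ\Delta)\le4r^2,\qquad\|\Delta\circ\Delta\|_F\le2\alpha\|\Delta\|_F .
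\end{equation}
Using \eqref{eq:taylor}, and then \eqref{eq:trace} together with \eqref{eq:gap} and \eqref{eq:square}, we get
\begin{align*}
p\|\Delta\|_F^2&=\langle pJ-G,\Delta\circ\Delta\rangle+\langle G,\Delta\circ\Delta\rangle\\
&\le\langle pJ-G,\Delta\circ\Delta\rangle+\frac2{\gamma_\alpha}\langle Z,\Delta\rangle\\
&\le\Big(4\alpha r\sigma_2+\frac{2\sqrt{2r}}{\gamma_\alpha}\|Z\|_2\Big)\|\Delta\|_F .
\end{align*}
We may assume $\Delta\ne0$ and divide by $p\sqrt{mn}\,\|\Delta\|_F=\sigma_1\|\Delta\|_F$. This proves \eqref{eq:b0} on the event of Lemma \ref{lem:noise}, which does not depend on the choice of $\widehat M$.

It remains to compare constants. If $a$ and $b$ are the two arguments of the maximum in \eqref{eq:b1}, the right side of \eqref{eq:b0} equals
\[
\frac a{\sqrt2}+\frac{p\,b}{4.02\,r}\le\Big(\frac1{\sqrt2}+\frac14\Big)\max(a,b)\le\max(a,b).
\]
Finally, \eqref{eq:b2} follows from $\sigma_1\ge d=|\Omega|/m$ and (A2).
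\end{IEEEproof}

\end{document}
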